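# Posterior Means of Bayesian Histograms and Trees for Smooth Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of regression histograms can be far more accurate than any histogram in the average. The posterior mean of a Bayesian histogram is such an average, with weights dictated by Bayes' rule. We determine how much it can gain. In Gaussian regression with one predictor and an $\alpha$-Hölder truth, $\alpha\ge1$, the smallest worst-case risk of a posterior mean, over all priors on step functions with at most $N$ cells, is of order
$$n^{-2\alpha/(2\alpha+1)}+\min\{N^{-2},\,nN^{-5}\}.$$
A prior on balanced partitions attains this order for all $\alpha$ at once, with no logarithmic loss. For $\alpha=2$, a minimax posterior mean thus takes $n^{9/25}$ cells, while minimax posterior concentration requires $n^{2/5}$. The gain appears abruptly, when the logarithm of the number of available partitions reaches the order $n/N^2$. Equivalent blocks are too few to deliver the saving, and independent standard normal step heights rule it out for every prior on partitions. The rate and the threshold extend to trees with several predictors.

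## 1 Introduction

Bayesian CART [1] and BART [2] place priors on step functions, and their predictions are commonly obtained by averaging posterior draws. Their theory has mostly concerned the draws themselves. Van der Pas and Ročková [3] proved posterior concentration around a true step function for two classes of interval partitions, equivalent blocks and balanced intervals. Later work treated Hölder functions of smoothness $\alpha\le1$ [4, 5].

The restriction on $\alpha$ has a simple cause. A step function with $N$ cells is at squared distance at least of order $N^{-2}$ from the function $f_0(x)=x$, and no posterior can concentrate closer than its support allows.

This argument says nothing about the posterior mean, because step functions with $N$ cells do not form a convex set. Averages over *data-independent* random partitions do exploit additional smoothness [6, 7, 8]. A Bayesian, however, cannot choose the averaging weights. The likelihood may favor a few partitions that happen to fit the noise, leaving little to average.

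We therefore ask how accurate the posterior mean of a histogram with $N$ cells can be, and whether the choice between equivalent blocks and balanced intervals matters. Our criterion is the frequentist risk of the posterior mean.

### Related Work

The limitation of trees for smooth functions is discussed in [4]. Lower bounds on posterior concentration are known for particular tree priors [9] and for BART [10]. Faster rates have been obtained by smoothing the prior draws. Linero and Yang [11] use soft splits. Randrianarisoa [12] averages $n$ or more shifted trees inside each draw, in density estimation. McCartan and Huang [13] study the limit of infinitely many trees.

Our upper bound is of a different kind: the posterior mean can be minimax while *every* draw is polynomially suboptimal. It is known that a Bayesian mixture can outperform all members of a misspecified model [14]. We know of no earlier determination of the best possible gain for step functions.

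Several of our tools have a history. Stein's identity [15] was applied to mixtures of regression estimators by Leung and Barron [16]. Summability of the square roots of prior weights is used in [17, 18]. Exponential moments of the inner product of two prior draws are standard in minimax testing [19]. We also borrow the quadratic replica coupling of Guerra and Toninelli [20] and the random subsampling behind Wyner's soft covering lemma [21].

### Our Contributions

We prove matching upper and lower bounds over all priors with a given number of cells (Theorem 3.1). We then show that the improvement over $N^{-2}$ needs exponentially many partitions (Theorem 3.2), and that the height prior of [3] cannot exploit smoothness beyond one (Theorem 3.3). For $\alpha>1$, the consequences are as follows.

| Required to be minimax | Prior | Order of the number of cells |
|---|---|---|
| Posterior concentration | Any | At least $n^{\alpha/(2\alpha+1)}$ |
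| Posterior mean | Equivalent blocks, any heights | At least $n^{\alpha/(2\alpha+1)}$ |
| Posterior mean | Balanced or arbitrary intervals, best heights | $n^{(4\alpha+1)/(10\alpha+5)}$, necessary and sufficient |
| Posterior mean | Any partitions, independent $\mathcal N(0,1)$ heights | No number suffices |

Theorem 3.4 extends the first two theorems to several predictors.

### Notation

We identify a function with its vector of values at the design points. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|f\|_n^2=\|f\|^2/n$. The supremum norm $\|\cdot\|_\infty$ is taken over the whole domain. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $N$ or the prior. All results concern sufficiently large $n$. We abbreviate
$$\psi=n^{-2\alpha/(2\alpha+1)},\qquad \rho=\min\{N^{-2},\,nN^{-5}\}.$$

## 2 Bayesian Histograms for Smooth Regression

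We use the model of [3]:
$$Y_i=f_0(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad \varepsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.$$
Given a prior $\Pi$, we write $f$ for a posterior draw and $\hat f=E[f\mid Y]$ for the posterior mean. Expectations over $Y$ are taken under $f_0$.

For $\alpha\ge1$, put $\nu=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha$ consists of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,\nu$ are bounded by one and which satisfy $|g^{(\nu)}(x)-g^{(\nu)}(y)|\le|x-y|^{\alpha-\nu}$. These classes decrease as $\alpha$ increases.

Every estimator has worst-case risk $\gtrsim\psi$ on $\mathcal H^\alpha$ for the loss $\|\cdot\|_n^2$. This is the classical hypercube bound [22]. It uses $\asymp n^{1/(2\alpha+1)}$ disjoint bumps of Euclidean norm $\asymp1$ with random signs, each of which is misidentified with probability bounded away from zero.

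Our other lower bounds hold at individual functions.

**Definition 2.1** (Sloped Functions). A function $f_0$ is *sloped* if there are $a>0$ and an interval $J$ of length $\delta>0$ on which $f_0$ or $-f_0$ increases by at least $a(y-x)$ between any two points $x<y$.

Every nonconstant continuously differentiable function is sloped. The sloped function $f_0(x)=x$ belongs to every $\mathcal H^\alpha$. Constants in statements about a sloped function may depend on $a$ and $\delta$.

### 2.1 Priors with a Bounded Number of Steps

Let $\mathcal P(N)$ be the set of all priors on step functions with at most $N$ cells. These priors may depend on $n$. They include priors on ensembles of trees with at most $N$ leaves in total.

Let $\mathcal P(N,S)$ contain the priors that use at most $S$ partitions. That is, there is a list of at most $S$ partitions, each with at most $N$ cells, such that almost every draw is constant on the cells of one of them. We study
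$$R(N)=\inf_{\Pi\in\mathcal P(N)}\ \sup_{f_0\in\mathcal H^\alpha}E\|\hat f-f_0\|_n^2,$$
and the analogous infimum $R(N,S)$ over $\mathcal P(N,S)$.

### 2.2 Priors on Interval Partitions

#### 2.2.1 Equivalent Blocks

Equivalent blocks divide the design into $K$ cells of equal size. Complete dyadic trees are the case where $K$ is a power of two. There is at most one such partition for each $K$, so a prior on equivalent blocks with $K\le N$ belongs to $\mathcal P(N,N)$.

#### 2.2.2 Balanced Intervals

A partition into $K$ cells is *balanced* [3] if each cell holds a fraction of the design between two fixed multiples of $1/K$. We construct a random balanced partition whose splits are uniformly distributed over consecutive windows. Independent splits could fall too close together, so we correlate neighboring ones.

Let $6\le N\le\sqrt n$, $m=\lceil n/N\rceil$ and $M=\lfloor n/m\rfloor$. Then $m\le2n/N$ and $3\le M\le N$. Let $V=(V_1,\dots,V_M)$ have independent uniform entries on $(0,1)$, and let $F$ be the distribution function of $V_1+V_2+V_3$.

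**Definition 2.2** (Jittered Blocks). Put $t_0=0$, $t_{M-1}=n$ and
$$t_j=jm+\lfloor m\varphi_j\rfloor,\qquad \varphi_j=F(V_j+V_{j+1}+V_{j+2}),\qquad j=1,\dots,M-2.$$
For a function $g$, let $T_Vg$ be the step function with height $g(jm/n)$ on the cell $(t_{j-1}/n,\,t_j/n]$, for $j=1,\dots,M-1$. Write $\bar g=E_V[T_Vg]$.

**Lemma 2.1.** *Let $g\in\mathcal H^1$, let $w=T_Vg-\bar g$, and let $w'$ be an independent copy of $w$.*

*(a) The partition has $K=M-1\le N$ cells. Each holds a fraction of the design between $1/(15K)$ and $15/K$.*

*(b) We have $\|w\|^2\le4n/N^2$ and $\log E\exp(4|\langle w,w'\rangle|)\lesssim1+n\rho$.*

*(c) For $f_0\in\mathcal H^\alpha$, we have $\|\bar g-f_0\|_n^2\lesssim\|g-f_0\|_\infty^2+\psi+\rho$.*

*Proof.* (a) The density $F'$ is at most $3/4$, so $|\varphi_{j+1}-\varphi_j|\le3/4$. An interior cell therefore has between $m/4-1$ and $7m/4+1$ points. The two outer cells have between $m$ and $3m$ points. For $n\ge400$ we have $m\ge20$, so all cell counts, and hence their average $n/K$, lie in $[m/5,3m]$.

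(b) Each $\varphi_j$ is uniform on $(0,1)$. Let $jm<i\le(j+1)m$ with $1\le j\le M-2$. Then $T_Vg(x_i)$ equals $g((j+1)m/n)$ if $t_j<i$, which has probability $(i-jm)/m$. Otherwise it equals $g(jm/n)$. Thus $\bar g$ is the linear interpolant of $g$ at these points. At the remaining points, of which there are at most $3m$, the value of $T_Vg$ is deterministic.

It follows that $|w_i|\le m/n$ and $\|w\|^2\le m^2/n\le4n/N^2$. In particular, $X=\langle w,w'\rangle$ satisfies $4|X|\le16n/N^2$.

The variable $X$ has mean zero and is a function of $2M$ independent uniforms. Changing one of them moves at most three splits, and so changes $X$ by at most $c=3m^3/n^2$. The bounded differences inequality [23] gives $Ee^{tX}\le\exp(t^2\cdot2Mc^2/8)$ for all real $t$. Since $M\le n/m$,
$$Ee^{4|X|}\le2\exp(36m^5/n^3)\le2\exp(Cn^2/N^5).$$
The better of the two bounds proves (b).

(c) We have $\|\bar g-\bar f_0\|_n\le\|g-f_0\|_\infty$. Linear interpolation of $f_0$ has error $\lesssim N^{-\min(\alpha,2)}$, and the error at the remaining points is at most $2m/n$. Hence
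$$\|\bar f_0-f_0\|_n^2\lesssim N^{-2\alpha}+N^{-3}.$$
If $N\le n^{1/3}$, both terms are at most $N^{-2}=\rho$. Otherwise they are at most $n^{-2\alpha/3}$ and $n^{-1}$ respectively, and both of these are at most $\psi$. ∎

### 2.3 Prior on Step Heights

We obtain the heights $g(jm/n)$ from a random function $g$, drawn independently of the partition. Neighboring heights are then strongly dependent.

**Lemma 2.2.** *There are a countable family $(g_\gamma)$ in $\mathcal H^1$ and positive probability weights $\pi(\gamma)$, depending on neither $n$ nor $\alpha$, with the following properties. First, $\sum_\gamma\pi(\gamma)^{1/2}<\infty$. Second, for every $\alpha\ge1$ and $f_0\in\mathcal H^\alpha$, some $\gamma$ satisfies*
$$\|g_\gamma-f_0\|_\infty^2\le\psi,\qquad \log(1/\pi(\gamma))\lesssim n\psi .$$

*Proof.* For integers $l\ge0$ and $k\ge1$, let $\mathcal U_{l,k}$ be the union of those classes $\mathcal H^\alpha$ in which every $2^{-l}$-separated set, for $\|\cdot\|_\infty$, has at most $e^k$ elements. The classes are nested, so every finite subset of $\mathcal U_{l,k}$ lies in one of them. A maximal $2^{-l}$-separated subset $\mathcal G_{l,k}$ of $\mathcal U_{l,k}$ is therefore a $2^{-l}$-net with at most $e^k$ elements.

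Give the label $\gamma=(l,k,g)$, where $g\in\mathcal G_{l,k}$, a weight proportional to $e^{-2l-4k}$, and put $g_\gamma=g$. The weights and their square roots are summable.

By the Kolmogorov–Tikhomirov bound [24, Theorem 2.7.1], an $\eta$-separated subset of $\mathcal H^\alpha$ has at most $\exp(C_\alpha\eta^{-1/\alpha})$ elements. Take the smallest $l$ with $4^{-l}\le\psi$, and take $k=\lceil C_\alpha2^{l/\alpha}\rceil$. Then $f_0\in\mathcal U_{l,k}$ and $2l+4k\lesssim n\psi$. ∎

## 3 Main Results

The analysis rests on one quantity, which measures how strongly the errors of two independently drawn step functions are aligned.

**Definition 3.1** (Overlap). The *overlap* of a finitely supported distribution $Q$ on $\mathbb R^n$ is
$$A(Q)=E\exp(4|\langle w,w'\rangle|),\qquad w,w'\overset{\text{iid}}{\sim}Q.$$

We will see that a posterior mean pays $\log A(Q)$ for a random perturbation $w\sim Q$. This can be much less than $\|w\|^2$.

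### 3.1 The Posterior Mean for Balanced Intervals

**Theorem 3.1** (Number of Steps). *For every $\alpha\ge1$, uniformly in $1\le N\le n$,*
$$R(N)\asymp n^{-2\alpha/(2\alpha+1)}+\min\{N^{-2},\,nN^{-5}\}.$$
*The upper bound is attained by a prior on balanced partitions that does not depend on $\alpha$. Moreover, if $N\le\sqrt n$, then $E\|\hat f-f_0\|_n^2\gtrsim\rho$ for every $\Pi\in\mathcal P(N)$ and every sloped $f_0$.*

We make three comments before the proof.

First, $\rho\lesssim\psi$ holds exactly when $N\gtrsim n^{(4\alpha+1)/(10\alpha+5)}$. In particular, one prior with $n^{2/5}$ cells has a minimax posterior mean for every $\alpha\ge1$.

Second, the upper bound cannot be deduced from concentration of $f$ around $f_0$. Take $\alpha=2$, $N\asymp n^{9/25}$ and a sloped $f_0\in\mathcal H^2$. Every posterior draw has squared error $\gtrsim n^{-18/25}$, while their mean has risk $\lesssim n^{-20/25}$.

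Third, the term $nN^{-5}$ has a simple interpretation. The sawtooth error of a step function has squared Euclidean norm $n/N^2$, spread over about $N$ directions. Its signal-to-noise ratio per direction is $n/N^3$. Once this ratio falls below one, it is the fraction of the squared error that survives posterior averaging.

The proof uses two lemmas about arbitrary priors. The first supplies all our lower bounds.

**Lemma 3.1.** *Let $\Pi$ be any prior on $\mathbb R^n$, and let $r=E\|\hat f-f_0\|^2$.*

*(a) Let $P$ be an orthogonal projection of rank $D\ge1$, and let $L=E\|P(f-f_0)\|^2$. Then $r\ge\frac14\min\{L,\,L^2/D\}$.*

*(b) Suppose $\Pi$ is carried by $S$ linear subspaces, each at distance at least $\Delta>0$ from $f_0$. Then $\sqrt r\ge\Delta-\sqrt{2\log S}$.*

*Proof.* Jensen's inequality gives
$$E[\|f-y\|^2\mid Y=y]\le-2\log\int e^{-\|f-y\|^2/2}\,d\Pi(f)\le C_\Pi(1+\|y\|^2).$$
Let $h:\mathbb R^n\to\mathbb R^n$ be measurable with at most linear growth, and put $\hat h(y)=E[h(f)\mid Y=y]$. The posterior is an exponential family in $y$, so $\partial\hat h_i/\partial y_j=\operatorname{Cov}(h_i(f),f_j\mid Y=y)$. By the display, $\hat h$ and these derivatives grow at most polynomially. Stein's identity $E\langle\varepsilon,\hat h\rangle=E\operatorname{div}\hat h$ therefore applies, and it reads
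$$E\langle h(f),f-f_0\rangle=E\langle\hat h,\hat f-f_0\rangle+E\langle\hat h,\varepsilon\rangle.\tag{1}$$

(a) Take $h(f)=P(f-f_0)$. Then (1) and the Cauchy–Schwarz inequality give $L\le r+\sqrt{Dr}$. One of the two terms on the right is at least $L/2$.

(b) Let $P_s$ project onto the $s$th subspace, and let $h_s$ be the unit vector in the direction of $P_sf_0-f_0$. Set $h(f)=h_s$, where $s$ indexes the first subspace containing $f$. Then $\langle h(f),f-f_0\rangle=\|P_sf_0-f_0\|\ge\Delta$. Since $\hat h$ is a convex combination of the $h_s$, the right side of (1) is at most
$$\sqrt r+E\max_s\langle h_s,\varepsilon\rangle\le\sqrt r+\sqrt{2\log S}.\qquad∎$$

The second lemma is an oracle inequality for the posterior mean.

**Lemma 3.2.** *Let $\Pi$ be the law of $\mu_\gamma+w$. Here $\gamma$ has positive weights $\pi(\gamma)$ on a countable set, $\mu_\gamma\in\mathbb R^n$, and $w$ has a finitely supported law $Q_\gamma$ given $\gamma$. Put $A=\sum_\gamma\pi(\gamma)^{1/2}A(Q_\gamma)$. Then, for every $f_0$,*
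$$E\|\hat f-f_0\|^2\le\inf_\gamma\Big\{16\|\mu_\gamma-f_0\|^2+40\log\frac1{\pi(\gamma)}\Big\}+80\log A.$$

*Proof.* We first fix $\gamma$, and write $u=f_0-\mu_\gamma$ and $\kappa=\log A(Q_\gamma)\ge0$. Let $E_Q$ average over independent $w,w'\sim Q_\gamma$. For $s\in[0,1]$ and $z\in\mathbb R^n$, put $e_s(z,w)=\exp(\sqrt s\langle z,w\rangle-s\|w\|^2/2)$ and define
$$Z_s(z)=E_Q\,e_s(z,w),\qquad b_s(z)=\frac{E_Q[w\,e_s(z,w)]}{Z_s(z)},\qquad W_s(z)=E_Q\big[e^{\langle w,w'\rangle}e_s(z,w)e_s(z,w')\big].$$
Given $\gamma$, the posterior mean of $w$ is $b_1(\varepsilon+u)$. The marginal likelihood of $\gamma$, divided by the true density of $Y$, is
$$\Lambda_\gamma=\exp(-\langle\varepsilon,u\rangle-\|u\|^2/2)\,Z_1(\varepsilon+u).$$

Two independent draws from $Q_\gamma$ tilted by $e_s(z,\cdot)$ have expected inner product $\|b_s(z)\|^2$. Jensen's inequality therefore gives
$$\exp(\|b_s(z)\|^2)\le W_s(z)/Z_s(z)^2.\tag{2}$$
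Integrating over the noise gives, for fixed $v\in\mathbb R^n$,
$$E\,W_s(\varepsilon+v)=E_Q\exp\big((1+s)\langle w,w'\rangle+\sqrt s\langle v,w+w'\rangle\big).\tag{3}$$

**A lower bound on the marginal likelihood.** We follow the interpolation of [20]. Let $G(s)=-E\log Z_s(\varepsilon)$, so that $G(0)=0$. Gaussian integration by parts gives $G'(s)=\frac12E\|b_s(\varepsilon)\|^2$ for $s>0$. By (2), Jensen's inequality and (3),
$$E\|b_s(\varepsilon)\|^2\le\log E\,W_s(\varepsilon)+2G(s)\le\kappa+2G(s).$$
Grönwall's inequality yields $G(1)\le(e-1)\kappa/2\le\kappa$. Hence $E\|b_1(\varepsilon)\|^2\le3\kappa$.

The function $\log Z_1$ is convex with gradient $b_1$, so
$$-E\log Z_1(\varepsilon+u)\le G(1)-E\langle u,b_1(\varepsilon)\rangle\le\kappa+\tfrac12\|u\|^2+\tfrac32\kappa.$$
We conclude that
$$-E\log\Lambda_\gamma\le\|u\|^2+3\kappa.\tag{4}$$

**An exponential bound on the conditional error.** Note that $\|E_Q\,w^{\otimes k}\|^2=E_Q\langle w,w'\rangle^k$. Expanding the exponential and applying the Cauchy–Schwarz inequality,
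$$E_Q\,e^{\langle u,w\rangle}\le\Big(\sum_{k\ge0}\frac{\|u\|^{2k}}{4^kk!}\Big)^{1/2}\Big(\sum_{k\ge0}\frac{4^kE_Q\langle w,w'\rangle^k}{k!}\Big)^{1/2}\le e^{\|u\|^2/8+\kappa/2}.$$
By (3) and another application of the Cauchy–Schwarz inequality,
$$E\,W_1(\varepsilon+u/2)\le e^{\kappa/2}E_Q\,e^{\langle u,w\rangle}\le e^{\|u\|^2/8+\kappa}.$$
Now use (2), a Gaussian change of mean and Jensen's inequality:
$$\begin{aligned}E\big[\Lambda_\gamma^{1/2}e^{\|b_1(\varepsilon+u)\|^2/4}\big]&\le E\big[e^{-\langle\varepsilon,u\rangle/2-\|u\|^2/4}\,W_1(\varepsilon+u)^{1/4}\big]\\&=e^{-\|u\|^2/8}\,E\big[W_1(\varepsilon+u/2)^{1/4}\big]\le e^{-3\|u\|^2/32+\kappa/4}.\end{aligned}$$
Let $\xi_\gamma=\|E[f\mid\gamma,Y]-f_0\|^2/32=\|b_1(\varepsilon+u)-u\|^2/32$. Since $\xi_\gamma\le(\|b_1(\varepsilon+u)\|^2+\|u\|^2)/16$, we obtain
$$E\big[\Lambda_\gamma^{1/2}e^{\xi_\gamma}\big]\le A(Q_\gamma).\tag{5}$$

**Conclusion.** Fix a label $\gamma_0$. The posterior probability $p_\gamma$ of $\gamma$ satisfies
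$$p_\gamma\le p_\gamma^{1/2}\le\Big(\frac{\pi(\gamma)\Lambda_\gamma}{\pi(\gamma_0)\Lambda_{\gamma_0}}\Big)^{1/2}.$$
Two applications of Jensen's inequality give
$$\frac{\|\hat f-f_0\|^2}{32}\le\log\sum_\gamma p_\gamma e^{\xi_\gamma}\le\log\sum_\gamma\pi(\gamma)^{1/2}\Lambda_\gamma^{1/2}e^{\xi_\gamma}-\frac12\log\big(\pi(\gamma_0)\Lambda_{\gamma_0}\big).$$
By (4) and (5), the expectation of the right side is at most
$$\log A+\tfrac12\log(1/\pi(\gamma_0))+\tfrac12\|\mu_{\gamma_0}-f_0\|^2+\tfrac32\log A(Q_{\gamma_0}).$$
The lemma follows from $A(Q_{\gamma_0})\le A\,\pi(\gamma_0)^{-1/2}$. ∎

*Proof of Theorem 3.1.*

**Upper bound.** Let $6\le N\le\sqrt n$. Draw $\gamma$ as in Lemma 2.2, draw $V$ independently, and let $\Pi$ be the law of $T_Vg_\gamma$. By Lemma 2.1(a), this prior belongs to $\mathcal P(N)$ and uses only balanced partitions.

Apply Lemma 3.2 with $\mu_\gamma=\bar g_\gamma$ and $w=T_Vg_\gamma-\bar g_\gamma$. Lemmas 2.1(b) and 2.2 give $\log A\lesssim1+n\rho$. Lemmas 2.1(c) and 2.2 bound the infimum by a multiple of $n(\psi+\rho)$. Since $n\psi\ge1$, the risk is $\lesssim\psi+\rho$.

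For $N>\sqrt n$, use the prior built for $\lfloor\sqrt n\rfloor$, whose risk is $\lesssim\psi$. For $N<6$, use the point mass at zero.

**Lower bound.** Let $f_0$ be sloped. Consider two adjacent blocks of $\ell$ design points in $J$, with normalized indicator vectors $\chi$ and $\chi'$. If $f$ is constant on their union, then
$$\langle f-f_0,\chi\rangle^2+\langle f-f_0,\chi'\rangle^2\ge\tfrac12\langle f_0,\chi-\chi'\rangle^2\ge\frac{a^2\ell^3}{2n^2}.\tag{6}$$

For $N\le\sqrt n$, take $\ell=\lfloor\delta n/(5N)\rfloor$ and place $2N$ disjoint pairs of adjacent blocks in $J$. Let $P$ project onto the span of their $4N$ indicators. A step function with at most $N$ cells is constant on at least $N$ of the pairs. By (6), every such function satisfies
$$\|P(f-f_0)\|^2\ge c_0\,n/N^2,\tag{7}$$
where $c_0>0$ depends only on $a$ and $\delta$. Lemma 3.1(a) with $D=4N$ gives
$$E\|\hat f-f_0\|^2\gtrsim\min\{n/N^2,\,n^2/N^5\}=n\rho.$$

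Taking $f_0(x)=x$ and recalling the minimax bound, we get $R(N)\gtrsim\psi+\rho$. For $N>\sqrt n$ we have $\rho\le\psi$, and the minimax bound suffices. ∎

### 3.2 The Posterior Mean for Equivalent Blocks and Other Short Lists

In the concentration bounds of [3], the number of partitions enters as a cost. For the posterior mean it is a resource, and its effect has a threshold.

**Theorem 3.2** (Number of Partitions). *There is an absolute constant $c>0$ such that, for every $\alpha\ge1$ and uniformly in $1\le N\le n$ and $S\ge1$,*
$$R(N,S)\asymp\begin{cases}\psi+N^{-2}&\text{if }\log S\le c\,n/N^2,\\[2pt]\psi+\min\{N^{-2},\,nN^{-5}\}&\text{if }\log S\ge16\,n/N^2.\end{cases}$$
*Both rates are attained by priors on balanced partitions that do not depend on $\alpha$.*

Below the threshold, no list of partitions improves on the rate of a single one. Above it, a suitable list is as good as the set of all partitions.

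Equivalent blocks have $S\le N$, so they are below the threshold whenever $N$ is at most a small multiple of $\sqrt{n/\log n}$. Whatever the prior on the heights, they need $N\gtrsim n^{\alpha/(2\alpha+1)}$ for a minimax posterior mean.

*Proof.* As before, it suffices to prove the lower bounds for $N\le\sqrt n$ and the upper bounds for $6\le N\le\sqrt n$. For larger $N$, use the single-partition prior below with $\lfloor\sqrt n\rfloor$ in place of $N$.

**Below the threshold.** Take $f_0(x)=x$. The step functions on a given partition form a linear subspace. By (7), its distance from $f_0$ is at least $\Delta=(c_0n)^{1/2}/N$. With $c=c_0/8$, Lemma 3.1(b) gives $E\|\hat f-f_0\|^2\ge\Delta^2/4$. Together with the minimax bound, this proves the lower bound.

For the upper bound, fix any value of $V$ and use the law of $T_Vg_\gamma$. Keep the centers $\mu_\gamma=\bar g_\gamma$; Lemma 3.2 does not require $w$ to have mean zero. Since $\|w\|^2\le4n/N^2$, we have $\log A\lesssim1+n/N^2$, and the risk is $\lesssim\psi+N^{-2}$.

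**Above the threshold.** The lower bound follows from Theorem 3.1. For the upper bound, let $S_0=\lfloor\exp(16n/N^2)\rfloor$ and draw independent copies $V^1,\dots,V^{S_0}$ of $V$. Let $Q_\gamma$ be the law of $T_Vg_\gamma-\bar g_\gamma$, and let $\widetilde Q_\gamma$ be the empirical law of the vectors $T_{V^s}g_\gamma-\bar g_\gamma$. Separating distinct and equal pairs of indices gives
$$E\,A(\widetilde Q_\gamma)\le A(Q_\gamma)+\exp(16n/N^2)/S_0\le A(Q_\gamma)+2.$$
Multiply by $\pi(\gamma)^{1/2}$ and sum over $\gamma$. It follows that some realization of the list satisfies
$$\log\sum_\gamma\pi(\gamma)^{1/2}A(\widetilde Q_\gamma)\lesssim1+n\rho.$$
This choice involves neither $f_0$ nor $\alpha$. Let $\Pi$ be the law of $T_{V^s}g_\gamma$, with $s$ uniform on $\{1,\dots,S_0\}$ and independent of $\gamma$. Lemma 3.2 gives risk $\lesssim\psi+\rho$. ∎

### 3.3 The Posterior Mean for Independent Step Heights

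In [3] the heights are independent standard normal variables. No prior on partitions can make this choice exploit smoothness beyond one, even if it is tailored to $f_0$ and allows any number of cells.

**Theorem 3.3** (Independent Heights). *Let the interval partition have an arbitrary prior, and let the heights be independent $\mathcal N(0,1)$ variables given the partition. Then every sloped $f_0$ satisfies*
$$E\|\hat f-f_0\|_n^2\gtrsim n^{-2/3}.$$

*Proof.* Take blocks of $\ell=\lceil n^{2/3}\rceil$ points. Place $B=\lfloor\delta n/(6\ell)\rfloor\asymp n^{1/3}$ disjoint groups of five consecutive blocks in $J$. Let $P$ project onto the span of the $5B$ block indicators. Condition on $Y$ and the partition, and consider the contribution of one group to the conditional expectation of $\|P(f-f_0)\|^2$.

If two adjacent blocks of the group lie in one cell, the contribution is at least $a^2/2$ by (6).

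Otherwise, every cell containing a point of the middle block has all its design points in the group. Let these cells have $n_k$ points, of which $\ell_k$ are in the middle block. Then $\sum_k\ell_k=\ell$ and $\sum_k(n_k+1)\le10\ell$. The heights are conditionally independent with variances $1/(n_k+1)$. For the normalized indicator $\chi$ of the middle block, the conditional variance of $\langle f,\chi\rangle$ is therefore
$$\frac1\ell\sum_k\frac{\ell_k^2}{n_k+1}\ge\frac{(\sum_k\ell_k)^2}{\ell\sum_k(n_k+1)}\ge\frac1{10}.$$

Thus $E\|P(f-f_0)\|^2\ge B\min\{a^2/2,1/10\}$. Lemma 3.1(a) with $D=5B$ gives $E\|\hat f-f_0\|^2\gtrsim B$. ∎

### 3.4 The Posterior Mean for Trees with Several Predictors

Let the design be the grid $\{1/q,\dots,1\}^d$, with $n=q^d$ and $d$ fixed. Define $\mathcal H^\alpha$ as before, using partial derivatives and the modulus of continuity $d\,\|x-y\|_\infty^{\alpha-\nu}$. These classes are again nested. Define $R(N)$ and $R(N,S)$ using partitions into at most $N$ axis-parallel boxes, and put
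$$\psi_d=n^{-2\alpha/(2\alpha+d)},\qquad\rho_d=\min\{N^{-2/d},\,nN^{-1-4/d}\}.$$

**Theorem 3.4** (Trees). *Let $\alpha\ge1$ and $1\le N\le8^{-d}n/4$. Then $R(N)\asymp\psi_d+\rho_d$. Moreover, for positive constants $c_d$ and $C_d$,*
$$R(N,S)\asymp\begin{cases}\psi_d+N^{-2/d}&\text{if }\log S\le c_d\,nN^{-2/d},\\[2pt]\psi_d+\rho_d&\text{if }\log S\ge C_d\,nN^{-2/d}.\end{cases}$$
*The upper bounds are attained by priors on single trees with axis-parallel splits. These priors do not depend on $\alpha$.*

*Proof.*

**Upper bounds.** For $N<2^d$, use the point mass at zero. Otherwise, let $p=\lfloor N^{1/d}/2\rfloor$ and cut each axis into $p$ nearly equal intervals of indices. In each of the resulting $p^d$ boxes, and for each of its sides $(i_0,i_1]$, draw an independent split uniformly from $\{i_0,\dots,i_1-1\}$. Round indices up to and including the split to $i_0$, and the others to $i_1$.

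Let $Tg$ evaluate $g$ at the rounded point. It is a step function on a tree partition with at most $(2p)^d\le N$ cells. Its mean $\bar g$ is the multilinear interpolant of $g$.

For $g\in\mathcal H^1$, the entries of $w=Tg-\bar g$ are $O(N^{-1/d})$, so $\|w\|^2\lesssim nN^{-2/d}$. The boxes contribute independent centered terms to $\langle w,w'\rangle$, each of size $O(nN^{-1-2/d})$. Hoeffding's lemma bounds the log-overlap by a multiple of $1+n^2N^{-1-4/d}$. Combining the two estimates, the log-overlap is $\lesssim1+n\rho_d$.

The squared interpolation error of $f_0\in\mathcal H^\alpha$ is $\lesssim N^{-2\alpha/d}+N^{-4/d}$. If $N\le n^{d/(d+2)}$, both terms are at most $N^{-2/d}=\rho_d$. Otherwise the first is at most $\psi_d$, and the second is at most $nN^{-1-4/d}=\rho_d$.

Lemma 2.2 holds with $\psi_d$ in place of $\psi$, by the same proof and the entropy bound $C\eta^{-d/\alpha}$ [24, Theorem 2.7.1]. Lemma 3.2 now gives $R(N)\lesssim\psi_d+\rho_d$. Fixing one partition, or subsampling $\lfloor\exp(C_dnN^{-2/d})\rfloor$ of them as in Theorem 3.2, gives the upper bounds on $R(N,S)$.

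**Lower bounds.** The hypercube bound supplies the term $\psi_d$. For the other terms, take $f_0(x)=(x_1+\dots+x_d)/d$ and put $\sigma=\lfloor\log_2(8^{-d}n/(2N))\rfloor\ge1$. A *shape* is a vector $s$ of $d$ nonnegative integers with sum $\sigma$. A dyadic box of shape $s$ is a product of dyadic intervals of indices, with lengths $2^{s_j}$, contained in the grid.

Let $f$ have at most $N$ cells. Let $\theta_s(f)$ be the fraction of the grid covered by dyadic boxes of shape $s$ on which $f$ is constant. We claim that
$$\sum_s\theta_s(f)\ge2^{-d-1}.\tag{8}$$
Cells with at least $n/(2N)$ points cover at least half of the grid. For a side of such a cell with $\ell$ points, take the largest power of two not exceeding $\max\{1,\ell/4\}$. This length exceeds $\ell/8$, and the dyadic intervals of this length inside the side cover at least half of it. Their products cover a fraction at least $2^{-d}$ of the cell, and each has at least $2^\sigma$ points. Subdividing these products to size $2^\sigma$ proves (8).

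To each dyadic box of shape $s$, attach the unit vector that contrasts its two halves along a longest side. Let $P_s$ project onto the span of these orthonormal vectors. Its rank is at most $n2^{-\sigma}\lesssim N$. Each vector has squared inner product $2^\sigma4^{\max_js_j}/(16d^2q^2)$ with $f_0$. Writing $\tau(s)=\max_js_j-\sigma/d\ge0$, we obtain
$$\|P_s(f-f_0)\|^2\gtrsim\theta_s(f)\,4^{\tau(s)}\,nN^{-2/d}.$$
By (8), every $f$ with at most $N$ cells therefore satisfies
$$\sum_s4^{-\tau(s)}\|P_s(f-f_0)\|^2\gtrsim nN^{-2/d}.\tag{9}$$

At most $(dk+1)^d$ shapes have $\tau(s)\le k$, so $\sum_s4^{-\tau(s)}\lesssim1$. Taking expectations in (9), some shape has $E\|P_s(f-f_0)\|^2\gtrsim nN^{-2/d}$. Lemma 3.1(a) gives risk $\gtrsim\rho_d$.

Inequality (9) also shows that $\|f-f_0\|^2\gtrsim nN^{-2/d}$ for every such $f$. Lemma 3.1(b) then gives risk $\gtrsim N^{-2/d}$ when $\log S\le c_dnN^{-2/d}$. ∎

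## 4 Discussion

We have determined the best rate available to the posterior mean of a histogram or tree of a given size. With one predictor and a sloped truth, posterior averaging cannot improve the order $N^{-2}$ until $N$ exceeds $n^{1/3}$. Beyond that point it can reduce the squared approximation error by the factor $n/N^3$, and by no more. This separates balanced intervals from equivalent blocks, although the two classes approximate such functions at the same order.

Our priors are designed to establish what is attainable. They use metric nets, a known bound on the Hölder norm and a known noise variance, and we make no claim about computation. It remains open whether the uniform prior on balanced partitions from [3] attains Theorem 3.1 when it is combined with a Gaussian smoothing prior on the heights. We have also located the threshold for $\log S$ only up to a constant factor.
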